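\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{One Counter-Example for Three Axioms: A Short Proof for
Multi-Stage Score-Based Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Counter-Example for Three Axioms}
\institute{}
\maketitle

\begin{abstract}
Multi-stage voting elects a committee through a sequence of shrinking
shortlists. Gong et al.\ showed that, with at least two stages, every rational
(that is, non-trivial) score-based rule violates Committee Monotonicity,
Candidate Monotonicity, and Consistency. Their proof builds separate elections
for the three axioms and distinguishes cases according to the scores. We give a
short proof from one example. On the elections that we use, every rational
score-based stage simply keeps the vertices of largest net degree in a digraph,
and all three violations can be read off a triangle and a star. The example does
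not depend on the scores, which may change from stage to stage, and it covers
every number $t\geq 2$ of stages directly.
\keywords{Multi-stage voting \and Multi-winner voting \and Axioms.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Committees are often chosen in several rounds, each of which narrows the
shortlist left by the round before. Gong et al.~\cite{gong} formalized such
procedures and asked which axioms of single-stage voting they retain. Their main
result~\cite[Theorems 2--4]{gong} concerns score-based rules, a class that
includes SNTV, Bloc, Borda, and Chamberlin--Courant. It says that a score-based
rule with $t\geq 2$ stages that meets a non-triviality condition, called
rationality, satisfies none of Committee Monotonicity, Candidate Monotonicity,
and Consistency.

The difficulty is that the scores are almost arbitrary. A voter may add up her
scores for the committee members or take their maximum, and the scores used for
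different pool and committee sizes need not be related. The proof in~\cite{gong}
meets this with four constructions, on three, five, five, and seven candidates.
Three of them split further into cases according to where the scores decrease.
All are worked out for two stages, and padding with dummy candidates is indicated
as the way to more stages.

In this paper, we work instead with elections on which all these rules agree.
There is then only one rule to analyze, and one example suffices.

\subsection{Technique Contributions}
\label{sec:contribution}

We start from the election that contains every ranking once, and move $x$ ahead
of $y$ wherever $x$ is directly behind $y$. By symmetry, this acts on committee
scores like a transfer of a fixed number of points from $y$ to $x$, as long as
both candidates remain in the pool. If we draw the transfer as an arc $x\to y$,
every rational stage keeps the candidates of largest out-degree minus in-degree
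(Lemma~\ref{lem:degree}).

We then apply this to a triangle and a star, which yields all three violations
(Theorem~\ref{thm:main}). The construction is the same for all scores and both
norms, and there is no separate step from two stages to $t$ stages. The proof uses
no outside result. It also gives more than the statements in~\cite{gong}: the
stages may use different rational rules, and Candidate Monotonicity and
Consistency fail for \emph{every} number of candidates and \emph{every} admissible
vector of $t\geq2$ shortlist sizes.

\subsection{Other Related Work}
\label{sec:related}

Smith~\cite{smith} proved that single-winner scoring runoff rules are not
monotone. The closest argument to ours is the three-candidate example for
Candidate Monotonicity in~\cite[Theorem 3]{gong}. There the candidates are tied in
a cycle, and promoting $a$ removes the opponent whom $a$ would have beaten. We take
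this mechanism from them. Indeed, on three candidates our triangle consists of all
six rankings and four copies of the Condorcet cycle, where they use ten copies.
In rank aggregation, where the output is a full ranking, Lederer~\cite{lederer}
showed that sequential scoring rules fail reinforcement, the analogue of
Consistency.

The ingredients of Lemma~\ref{lem:degree} also have a history. Encoding a digraph
with one block of voters per arc is due to McGarvey~\cite{mcgarvey}. Perturbing
the election of all rankings is a common device, used for example
in~\cite{lederer}. Saari's decompositions~\cite{saari99,saari00} single out
profiles on which all single-winner positional rules agree, and the link between
net degree and the Borda rule is classical~\cite{young,bubboloni}. Our contribution
is to combine these ideas into one lemma that holds for committee scores on all
pools at once, and to derive the three violations from a single example.

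\section{Framework for Multi-Stage Multi-Winner Voting}
\label{sec:model}

We recall the model of~\cite{gong}. An election $E=(C,V)$ has a set $C$ of $m$
candidates and a collection $V$ of voters, each with a strict ranking of $C$. We
write $V+V'$ for the disjoint union of two collections of voters. For a
\emph{pool} $T\subseteq C$, the election $(T,V)$ is obtained by restricting all
rankings to $T$, and $p^T_v(x)$ is the position of $x$ in the restricted ranking
of voter $v$. Given $(T,V)$ and a target size $1\leq k<|T|$, a multi-winner rule
$R$ returns a family $R((T,V),k)$ of $k$-subsets of $T$, the tied winning
committees.

\begin{definition}[\bf $t$-Stage Rules]
\label{def:multi}
Let $\mathcal{R}=(R_1,\dots,R_t)$ be a sequence of multi-winner rules. A vector
$\vec{k}=(k_1,\dots,k_t)$ is admissible if $m>k_1>\dots>k_t\geq1$. For such a
vector, $S\in\mathcal{R}(E,\vec{k})$ if and only if there are sets
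$C=S_0,S_1,\dots,S_t=S$ with $S_r\in R_r((S_{r-1},V),k_r)$ for every $r$.
\end{definition}

\noindent
We say that a candidate is \emph{elected} if she belongs to some committee in
$\mathcal{R}(E,\vec{k})$.

\subsection{Score-Based Rules}
\label{sec:rule}

\begin{definition}[\bf Rational Score-Based Rules]
\label{def:score}
A score-based rule is given by a norm $\beta\in\{\ell_1,\ell_{\max}\}$ and
non-increasing functions $\gamma^{q,k}:\{1,\dots,q\}\to\mathbb{R}$ for
$1\leq k<q$. In a pool $T$ of size $q$, voter $v$ gives a $k$-set $S\subseteq T$
the score
\[
f_v(S)=
\begin{cases}
\sum_{x\in S}\gamma^{q,k}(p^T_v(x)) & \text{if }\beta=\ell_1,\\
\max_{x\in S}\gamma^{q,k}(p^T_v(x)) & \text{if }\beta=\ell_{\max}.
\end{cases}
\]
The winning committees are those of largest total score $\sum_{v\in V}f_v(S)$. The
rule is rational if, for all $q$ and $k$, we have
$\gamma^{q,k}(1)>\gamma^{q,k}(q)$ when $\beta=\ell_1$, and
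$\gamma^{q,k}(1)>\gamma^{q,k}(q-k+1)$ when $\beta=\ell_{\max}$.
\end{definition}

\noindent
A rational $t$-stage $(\beta,\vec{\gamma})$-rule in the sense of~\cite{gong} is
the special case in which all $t$ stages use the same rational score-based rule.

We need only two properties of such a rule, for each pool and target size.
\begin{description}
\item[(P1)] The score $f_v(S)$ depends only on the set of positions that $S$
occupies.
\item[(P2)] Swapping a member of $S$ with a non-member directly ahead of it never
lowers $f_v(S)$, and for some ranking and some $S$, such a swap raises it.
\end{description}
Only the last clause needs checking. Rationality provides an $i$ with
$\gamma^{q,k}(i)>\gamma^{q,k}(i+1)$, where $i\leq q-k$ if $\beta=\ell_{\max}$. Let
$S$ occupy position $i+1$ but not $i$; for $\ell_{\max}$, let it occupy
$i+1,\dots,i+k$. Swapping positions $i$ and $i+1$ then raises $f_v(S)$.

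\subsection{Axioms Related to Score-Based Rules}
\label{sec:axiom}

Each axiom is required for all elections and all admissible vectors.

\begin{definition}[\bf Committee Monotonicity]
\label{def:committee}
If $\vec{k}'$ and $\vec{k}$ satisfy $k'_t+1=k_t$, then (i) every committee in
$\mathcal{R}(E,\vec{k}')$ is contained in one in $\mathcal{R}(E,\vec{k})$, and
(ii) every committee in $\mathcal{R}(E,\vec{k})$ contains one in
$\mathcal{R}(E,\vec{k}')$.
\end{definition}

\begin{definition}[\bf Candidate Monotonicity]
For fixed $\vec{k}$, an elected candidate is still elected after one voter shifts
her one position forward.
\end{definition}

\begin{definition}[\bf Consistency]
If $\mathcal{R}((C,V),\vec{k})\cap\mathcal{R}((C,V'),\vec{k})$ is non-empty, then
it equals $\mathcal{R}((C,V+V'),\vec{k})$.
\end{definition}

\section{Axiomatic Study for Multi-Stage Score-Based Rules}
\label{sec:proof}

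We first construct elections on which the choice of the rational rule does not
matter, and then present the counter-example.

\subsection{Encoding Digraphs as Elections}
\label{sec:digraph}

Let $\Pi$ contain one voter for each of the $m!$ rankings of $C$. For distinct
$x,y\in C$, obtain $V_{xy}$ from $\Pi$ by shifting $x$ one position forward in
every ranking in which $x$ is directly behind $y$.

\begin{definition}[\bf The Election of a Digraph]
For a digraph $D$ on $C$, with parallel arcs allowed, let
\[
V_D=\sum_{(x\to y)\in D}V_{xy}\qquad\text{and}\qquad E_D=(C,V_D).
\]
The net degree $d_T(x)$ of $x$ in a pool $T$ is its out-degree minus its in-degree,
counting only the arcs of $D$ with both ends in $T$.
\end{definition}

\begin{lemma}[\bf Every rational stage selects by net degree]
\label{lem:degree}
Let $R$ be a rational score-based rule, $T\subseteq C$, and $1\leq k<|T|$. Then
$R((T,V_D),k)$ consists exactly of the $k$-sets $S\subseteq T$ that maximize
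$\sum_{x\in S}d_T(x)$. The same holds if copies of $\Pi$ are added to $V_D$.
\end{lemma}

\begin{proof}
By symmetry, $\Pi$ gives all $k$-sets $S\subseteq T$ the same total score
$\alpha$. Write $\alpha+g_{xy}(S)$ for the total score that $V_{xy}$ gives to $S$.
If $x$ or $y$ lies outside $T$, the shifts change no restricted ranking, so
$g_{xy}(S)=0$. If $x,y\in T$, each shift swaps two neighbors in a restricted
ranking, and we claim that
\begin{equation}
\label{eq:transfer}
g_{xy}(S)=\delta\left(\mathbb{I}_{\{x\in S\}}-\mathbb{I}_{\{y\in S\}}\right)
\end{equation}
for some $\delta>0$ independent of $x$, $y$, and $S$.
\begin{itemize}
\item If $S$ contains both or neither of $x,y$, then $g_{xy}(S)=0$ by (P1).
\item Any two triples $(x,y,S)$ with $x\in S$ and $y\notin S$ differ by a renaming
of the candidates in $T$, which leaves $\Pi$ unchanged. So $g_{xy}(S)$ takes one
value $\delta$ on all of them. By (P2), no voter lowers her score, and for some
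triple some voter raises it: take the ranking of $T$ from (P2), followed by
$C\setminus T$. Hence $\delta>0$.
\item The shifts defining $V_{yx}$ are the reverses of those defining $V_{xy}$, so
$V_{xy}+V_{yx}$ contains every ranking exactly twice. Thus if $y\in S$ and
$x\notin S$, then $g_{xy}(S)=-g_{yx}(S)=-\delta$.
\end{itemize}
Summing~\eqref{eq:transfer} over the arcs inside $T$ shows that the total score of
$S$ is a constant plus $\delta\sum_{x\in S}d_T(x)$. Copies of $\Pi$ change only the
constant.
\qed
\end{proof}

\subsection{Violating Axioms in Multi-Stages}
\label{sec:violate}

The idea of the example is that a candidate $a$ has one dangerous rival $c$. In a
triangle $a\to b\to c\to a$, everyone is tied, so $c$ may be eliminated first and
$a$ may win. If $a$ gains support at the expense of just enough other candidates,
those candidates are eliminated instead, and $c$ stays to defeat $a$. If the first
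shortlist is then made one place shorter, $c$ can be eliminated again.

\begin{theorem}[\bf Rational multi-stage score-based rules violate all three axioms]
\label{thm:main}
Let $t\geq2$ and $\mathcal{R}=(R_1,\dots,R_t)$, where each $R_r$ is a rational
score-based rule. For all $m>k_1>\dots>k_t\geq1$, on elections with $m$ candidates,
\begin{enumerate}
\item[(a)] $\mathcal{R}$ violates Committee Monotonicity for the vectors
$\vec{k}'=(k_1-1,\dots,k_t-1)$ and $\vec{k}$, provided that $k_t\geq2$;
\item[(b)] $\mathcal{R}$ violates Candidate Monotonicity for the vector $\vec{k}$;
\item[(c)] $\mathcal{R}$ violates Consistency for the vector $\vec{k}$.
\end{enumerate}
\end{theorem}

\noindent
Taking $R_1=\dots=R_t$, $m=t+2$, and $\vec{k}=(t+1,t,\dots,2)$ gives Theorems 2, 3,
and 4 of~\cite{gong}.

\begin{proof}
Split $C$ into disjoint parts $A$, $B$, and $\{c\}$ with $|A|=k_1-1$ and
$|B|=m-k_1\geq1$. Since $|A|\geq k_2\geq k_t$, we can fix a set $W\subseteq A$ of
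size $k_t$. Choose $a\in W$ and $b\in B$, and consider the triangle and the star
\[
\Delta=\{a\to b,\ b\to c,\ c\to a\},\qquad \Sigma=\{a\to x : x\in B\}.
\]
Let $E=(C,V_\Delta+V_\Sigma)$. This is the election of the digraph that has the
arcs of both, with $a\to b$ appearing twice. In the full pool $C$, all net degrees
of $\Delta$ are $0$. Hence in both $E_\Sigma$ and $E$ the net degrees are $|B|$ at
$a$, $-1$ on $B$, and $0$ elsewhere.

We follow four runs using Lemma~\ref{lem:degree}. Note that once a shortlist
contains no arc, all later stages are complete ties, so each of its subsets of the
final size is a winning committee.
\begin{enumerate}
\item $W\in\mathcal{R}(E_\Delta,\vec{k})$. The first stage may keep $A\cup\{b\}$,
whose only arc is $a\to b$. The second stage may then keep any $k_2$-set $S$ with
$W\subseteq S\subseteq A$, and $S$ contains no arc.

\item $W\in\mathcal{R}(E_\Sigma,\vec{k})$. The first stage keeps $A\cup\{c\}$,
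which contains no arc of $\Sigma$.

\item \emph{Candidate $a$ is not elected in $E$ under $\vec{k}$.} The first stage
must keep $A\cup\{c\}$, whose only arc is $c\to a$. Now $a$ alone has negative net
degree, so the second stage eliminates her.

\item \emph{If $k_t\geq2$, candidate $a$ is elected in $E$ under $\vec{k}'$.} The
first stage may keep $A$, which contains $a$ and no arc.
\end{enumerate}

Runs 3 and 4 contradict condition (i) of Committee Monotonicity, which proves (a).

For (b), add $|B|$ copies of $\Pi$ to $V_\Delta$. By Run 1 and
Lemma~\ref{lem:degree}, $a$ is elected. Turn these copies into the blocks $V_{ax}$,
$x\in B$, by shifting $a$ one position forward in one voter at a time. We arrive at
$E$, where $a$ is not elected by Run 3. So one of the shifts violates Candidate
Monotonicity.

Finally, $W$ wins for $V_\Delta$ and for $V_\Sigma$ by Runs 1 and 2, but not for
$V_\Delta+V_\Sigma$ by Run 3. This proves (c).
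\qed
\end{proof}

\section{Discussion on the Scope of the Proof}
\label{sec:discussion}

The rules enter the proof only through (P1) and (P2). Theorem~\ref{thm:main}
therefore also holds when each stage is a non-degenerate committee scoring
rule~\cite{elkind,faliszewski}. In such a rule, for every $1\leq k<q$, the score
$f_v(S)$ is a non-constant function of the set of positions of $S$ that does not
decrease when these positions improve. Any two $k$-sets of positions are connected
by swaps of adjacent positions, so a non-constant function changes under one such
swap, and (P2) follows.

Unlike parts (b) and (c), part (a) cannot hold for all choices of vectors. If
$\vec{k}'$ and $\vec{k}$ differ only in their last entry, multi-stage Borda reaches
the same final pools and ranks each pool by the same scores, so both conditions of
Definition~\ref{def:committee} are met. The examples in~\cite{gong} likewise vary
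an earlier entry.

The election $E$ has $(m-k_1+3)\,m!$ voters. For two stages, four candidates and
$96$ voters thus suffice for all three axioms and both norms. The number of voters
grows quickly with $m$, and we have not tried to reduce it. Like the two
monotonicity proofs in~\cite{gong}, our example uses the convention of
Definition~\ref{def:multi} that every tied shortlist may be carried forward. We
have not revisited the results of~\cite{gong} on Solid Coalition and on
approval-based rules.

\begin{thebibliography}{10}

\bibitem{bubboloni}
Bubboloni, D., Gori, M.: A generalization to networks of Young's characterization
of the Borda rule. arXiv:2211.06626 (2022)

\bibitem{elkind}
Elkind, E., Faliszewski, P., Skowron, P., Slinko, A.: Properties of multiwinner
voting rules. Social Choice and Welfare \textbf{48}(3), 599--632 (2017)

\bibitem{faliszewski}
Faliszewski, P., Skowron, P., Slinko, A., Talmon, N.: Committee scoring rules:
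Axiomatic characterization and hierarchy. arXiv:1802.06483 (2018)

\bibitem{gong}
Gong, S., Huang, L., Huang, S., Wang, Y., Wang, Z., Xiao, T., Yan, X., Yang, C.:
A unified framework of multi-stage multi-winner voting: An axiomatic exploration.
arXiv:2402.02673 (2024)

\bibitem{lederer}
Lederer, P.: Characterizations of sequential scoring rules in rank aggregation.
arXiv:2612.04276 (2026)

\bibitem{mcgarvey}
McGarvey, D.C.: A theorem on the construction of voting paradoxes. Econometrica
\textbf{21}(4), 608--610 (1953)

\bibitem{saari99}
Saari, D.G.: Explaining all three-alternative voting outcomes. Journal of Economic
Theory \textbf{87}, 313--355 (1999)

\bibitem{saari00}
Saari, D.G.: Mathematical structure of voting paradoxes: II. Positional voting.
Economic Theory \textbf{15}(1), 55--102 (2000)

\bibitem{smith}
Smith, J.H.: Aggregation of preferences with variable electorate. Econometrica
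\textbf{41}(6), 1027--1041 (1973)

\bibitem{young}
Young, H.P.: An axiomatization of Borda's rule. Journal of Economic Theory
\textbf{9}(1), 43--52 (1974)

\end{thebibliography}
\end{document}
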